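# Model comparison for Gibbs random fields using exact reversible jump Markov chain Monte Carlo at optimal simulation cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Each step of reversible jump Markov chain Monte Carlo (RJMCMC) for Gibbs random fields involves a ratio of intractable normalising constants. The exchange algorithm avoids this ratio at the price of extra rejections, and noisy RJMCMC estimates it at the price of bias. We show that the ideal chain, with Barker's acceptance probability, can be simulated exactly from likelihood draws alone and without tuning. For every field, data set, prior and proposal, an iteration at stationarity takes $O((1+D)^2)$ draws on average, where $D$ is the log ratio of the maximised likelihood to the evidence. For bounded parameters, adding or deleting a term therefore costs a number of draws of order at most the squared logarithm of the size of the field. A random walk update under a log-concave prior costs at most a universal constant. The order $D^2$ cannot be improved by any simulation-based algorithm, exact or noisy. A similar comparison holds for each individual move. If some estimator of the acceptance ratio attains relative error $\varepsilon$ with $N$ draws on the path between the two states, then the exact decision takes $O(\varepsilon^2N)$ draws, plus a polylogarithmic term.

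## 1. Introduction

Bayesian model choice rests on posterior model probabilities. These are especially hard to compute for Gibbs random fields (GRFs), such as Ising, Potts and exponential random graph models. A GRF on a finite set $\mathcal Y$ has likelihood

$$
f(y\mid\eta)=\frac{\mu(y)\exp\{\eta^\top s(y)\}}{z(\eta)},\qquad \eta\in\mathbb R^d, \tag{1}
$$

where $s$ is a vector of sufficient statistics and $\mu>0$ is a reference weight, usually equal to one. The sum $z(\eta)$ cannot be evaluated, so neither can the acceptance ratio of RJMCMC (Green, 1995). Algorithms rely instead on draws from (1), and these draws dominate their cost.

The reversible jump exchange algorithm (Murray et al., 2006; Caimo and Friel, 2013) makes one draw per iteration. It preserves the posterior but can reject far more often than the ideal chain. Bouranis et al. (2018), building on Alquier et al. (2016), proposed to estimate the acceptance ratio by a telescopic product along the path joining the current and proposed parameters. Their noisy sampler mixed better than the exchange algorithm in experiments. It is biased in general, however, and the constants in its error bounds are exponential in the size of the field. That work raises two questions. How many draws does a jump between models require? Does giving up exactness reduce this number?

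This paper answers both questions, without assumptions on the dependence in the field or on the shape of the posterior. We construct a procedure that accepts a move with exactly the probability $r/(1+r)$ of Barker (1965), where $r$ is the true acceptance ratio (Theorem 5). Its average cost is at most of the order of the squared log Occam factor, and is bounded for random walk moves under log-concave priors (Theorem 7). Noisy estimators along the path cannot save more than a constant factor and a polylogarithmic term on any move (Theorem 8). No simulation-based algorithm improves on the squared log Occam factor in the worst case (Theorem 10).

Several lines of work are closely related. Andrieu et al. (2021) average acceptance ratios while preserving exactness, and prove that more draws never hurt. Wang (2022) gives conditions under which the exchange algorithm inherits geometric ergodicity. The idea of racing two coins to obtain Barker's probability is due to Gonçalves et al. (2017). Its cost typically grows exponentially with the data size, which Stumpf-Fétizon and Gonçalves (2025) reduce to polynomial growth for factorising models.

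Adaptive annealing gives approximations of ratios of normalising constants (Štefankovič et al., 2009; Huber, 2015; Kolmogorov, 2018), with optimal worst-case bounds due to Guo et al. (2026). Those bounds grow linearly with the logarithm of the ratio, which can be comparable to the size of the field. We borrow devices from this literature, but the decision we require can be much cheaper than an estimate of $r$.

Section 2 fixes notation. Section 3 constructs a telescopic product that can be used without bias, and Section 4 chooses its intermediate points. Section 5 states the guarantees, Section 6 applies them to network models, and Section 7 discusses their limits. Proofs are in the Appendix. Throughout, $C$ and $c_0$ denote positive universal constants whose values may change.

## 2. Preliminaries

### 2.1 Bayesian model comparison

Let $s$ collect the statistics of all the competing models $\mathcal M_1,\mathcal M_2,\dots$. A state $x=(m,\theta)$ determines a vector $\eta(x)$ in (1), with zeros for the terms absent from $\mathcal M_m$. Let $p(dx)$ be a proper joint prior on models and parameters. The overall evidence and the posterior are

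$$
\pi(y)=\int f(y\mid\eta(x))\,p(dx),\qquad \pi(dx)=\frac{f(y\mid\eta(x))\,p(dx)}{\pi(y)}.
$$

Write $\hat f$ for the supremum of $f(y\mid\eta)$ over the convex hull of the vectors $\eta(x)$. We call

$$
D=\log\{\hat f/\pi(y)\}\ge0
$$

the *log Occam factor*.

### 2.2 Reversible jump MCMC

For a proposal kernel $Q$, the acceptance ratio of a move from $x$ to $x'$ is

$$
r=\kappa\,\frac{f(y\mid\eta')}{f(y\mid\eta)},\qquad \kappa=\frac{p(dx')\,Q(x',dx)}{p(dx)\,Q(x,dx')},
$$

where $\eta=\eta(x)$ and $\eta'=\eta(x')$. The Radon–Nikodym derivative $\kappa$ contains the priors, the proposals and any Jacobian (Green, 1995; Tierney, 1998). We assume that it can be evaluated. Moves with $\kappa=0$ are rejected at no cost.

The *ideal chain* accepts with probability $r/(1+r)$. It is $\pi$-reversible, and this probability is at least half of $\min(1,r)$.

### 2.3 Simulation-based algorithms

A *simulation-based* algorithm knows $s(y)$, the possible values of $s$, the prior and the proposal. It may choose parameter values adaptively and observe the statistic of an independent draw from (1) at each. Its cost is the expected number of draws. The exchange algorithm and the noisy samplers of Bouranis et al. (2018) are of this kind.

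We merge configurations that have equal statistics, so that $\mu$ becomes the density of states. As in Kong et al. (2003), $\mu$ is the quantity that the algorithm does not know.

## 3. Exact reversible jump decisions under likelihood intractability

### 3.1 The path of a move

Fix a move with $\kappa>0$. For $t\in[0,1]$, put $\eta_t=(1-t)\eta+t\eta'$, and write $P_t$ and $E_t$ for probability and expectation under $f(\cdot\mid\eta_t)$. A draw $w$ is used only through

$$
X(w)=(\eta'-\eta)^\top\{s(w)-s(y)\}-\log\kappa .
$$

The density of $P_t$ with respect to $P_0$ is $e^{tX}/M(t)$, where

$$
M(t)=E_0e^{tX}=\kappa^{-t}\frac{f(y\mid\eta)}{f(y\mid\eta_t)},\qquad r=\frac{M(0)}{M(1)}. \tag{2}
$$

In particular, $X$ is stochastically increasing in $t$.

Two quantities will govern the cost. The *height* of the move is

$$
H=\log\frac{\min\{M(0),M(1)\}}{\min_{0\le t\le1}M(t)} .
$$

It measures how much better the best intermediate point is than the better endpoint. It vanishes when $M$ is monotone, however far apart $\eta$ and $\eta'$ are.

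For $a<b$, define the overlap

$$
\omega(a,b)=\max_{c\in\mathbb R}\ \min\{P_a(X\ge c),\,P_b(X\le c)\},
$$

which can only increase when the interval shrinks. The *length* $\ell$ of the move is the largest number of subintervals of $[0,1]$, with disjoint interiors, that each have $\omega<1/4$.

The algorithm knows neither $H$ nor $\ell$. It uses only an integer $\Delta\ge\max\{3,\,2(\max X-\min X)\}$, which can be obtained from crude bounds on the statistics.

### 3.2 Exchange tests

Consider a cell $[a,b]\subseteq[0,1]$ with a *centre* $c\in\mathbb R$. The forward test draws from $P_b$ and succeeds with probability $\min\{1,e^{-(b-a)(X-c)}\}$. The backward test draws from $P_a$ and succeeds with probability $\min\{1,e^{(b-a)(X-c)}\}$. Let $\alpha$ and $\beta$ be their overall success probabilities.

Both $\alpha M(b)$ and $e^{(b-a)c}\beta M(a)$ equal $E_0\min\{e^{bX},e^{aX+(b-a)c}\}$. Hence

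$$
\frac{M(a)}{M(b)}=e^{-(b-a)c}\,\frac{\alpha}{\beta},\qquad \alpha\ge P_b(X\le c),\qquad \beta\ge P_a(X\ge c). \tag{3}
$$

The reversible jump exchange algorithm is the forward test on $[0,1]$ with centre zero.

### 3.3 A balanced telescopic product

A *ladder* is a partition $0=t_0<\dots<t_L=1$ together with a centre $c_j$ for each cell. By (2) and (3),

$$
r=\Gamma\prod_{j=1}^L\frac{\alpha_j}{\beta_j},\qquad \Gamma=\exp\Big\{-\sum_{j=1}^L(t_j-t_{j-1})c_j\Big\}. \tag{4}
$$

A *round* on this ladder performs $S=32L$ independent trials in each cell. In each trial, a fair coin selects the forward or the backward test. Let $U_j$ and $V_j$ count the forward and backward successes in cell $j$, and set

$$
R^+=\Gamma\prod_{j=1}^L\frac{U_j}{V_j+1},\qquad R^-=\Gamma^{-1}\prod_{j=1}^L\frac{V_j}{U_j+1}.
$$

The round *accepts* with probability $R^+/(1+R^+)$, *rejects* with probability $R^-/(1+R^-)$, and is otherwise *undecided*. The first two probabilities sum to at most one because $R^+R^-\le1$.

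Ratios of success frequencies go back to Bennett (1976). The added ones in the denominators produce an exact symmetry, of the kind used for randomised acceptance rules by Nicholls et al. (2012).

**Lemma 1.** *For every ladder, $\Pr(\text{accept})=r\Pr(\text{reject})$.*

Thus a poor ladder can delay the decision but cannot bias it. The next lemma says when a decision is likely. It allows some $\beta_j$ to be far too small to estimate.

**Lemma 2.** *Suppose that $\alpha_j\ge1/16$ for all $j$ and*

$$
\Gamma\prod_{j=1}^L\frac{\alpha_j}{\max(\beta_j,1/16)}\ge1. \tag{5}
$$

*Then the round accepts with probability at least $1/(2e)$. The same bound holds for rejection if the hypotheses hold with $\alpha$ and $\beta$ interchanged and $\Gamma$ replaced by $\Gamma^{-1}$.*

## 4. Choice of ladder

We use two constructions, each indexed by a level $k$. The pilot draws that build a ladder are not reused in its round.

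### 4.1 The median ladder

The *descending sweep* starts at $b=1$. At each step it draws $8k+1$ independent copies of $Z/\max(X,0)\in(0,\infty]$, where $X$ is drawn under $P_b$ and $Z$ is an independent standard exponential variable. It then moves to $\max(0,b-\hat\delta)$, where $\hat\delta$ is the sample median. It stops on reaching zero or after $k$ steps. This is a median version of the random step of Huber (2015).

The *ascending sweep* starts at zero and moves up in the same way, using $Z/\max(-X,0)$. The ladder consists of all points visited by either sweep, and all centres are zero. The pilot and the round together use at most

$$
N_1(k)=2k(8k+1)+32(2k+1)^2
$$

draws, for $k\ge0$.

**Lemma 3.** *If $k\ge7H+20$, a round on the median ladder decides with probability at least $1/6$.*

### 4.2 The bisection ladder

The second construction searches for long cells with good overlap, as in Štefankovič et al. (2009). Put $\Lambda=2+\lceil\log_2\Delta\rceil$ and $S_0=\lceil128\log(80k\Lambda)\rceil$. A *probe* of $[a,b]$ takes $S_0$ draws at each endpoint and computes the empirical version of $\omega(a,b)$, together with a maximising $c$. The probe *passes* if the empirical overlap is at least $1/8$.

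Start at $a=0$. If a probe of $[a,1]$ passes, take that interval as the last cell. Otherwise probe $[a,a+1/\Delta]$. If this passes, bisect on the grid of multiples of $1/\Delta$ to find $b$ such that $[a,b]$ has passed and $[a,b+1/\Delta]$ has failed. Take $[a,b]$ as the next cell and continue from $b$. Each cell receives the centre found by its probe.

The round is declared undecided if a step cannot be completed or if $k$ cells do not reach one. There are at most $k\Lambda$ probes, so the total number of draws is at most

$$
N_2(k)=2k\Lambda S_0+32k^2,\qquad k\ge1.
$$

**Lemma 4.** *If $k\ge2\ell+2$, a round on the bisection ladder decides with probability at least $1/6$.*

### 4.3 The exact sampler

**Algorithm 1: one iteration of exact RJMCMC**

1. Propose $x'\sim Q(x,\cdot)$ and compute $\kappa$. If $\kappa=0$, return $x$.
2. For $i=0,1,2,\dots$, and for each of the two constructions in turn:
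   - Find the largest level whose bound, $N_1(k)$ or $N_2(k)$, is at most $1.1^i$. If there is none, skip this construction.
   - Build a ladder at that level and perform one round with fresh draws.
   - Return $x'$ if the round accepts, and return $x$ if it rejects.

## 5. Theoretical guarantees for exact reversible jump MCMC

We begin with a single move.

**Theorem 5.** *For every GRF and every proposed move, Algorithm 1 stops almost surely and accepts with probability exactly $r/(1+r)$. The expected number of draws is at most*

$$
C\min\big\{(1+H)^2,\ \ \ell^2+\log^3\Delta\big\}.
$$

The output therefore has the law of the ideal chain, and every convergence or tuning result for that chain applies unchanged. The loss relative to the Metropolis–Hastings rule can be made arbitrarily small with the acceptance functions studied by Agrawal et al. (2023).

**Corollary 6.** *For every integer $I\ge1$, a move can be accepted with probability*

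$$
\frac{r+\dots+r^I}{1+r+\dots+r^I}\ \ge\ \frac{I}{I+1}\min(1,r)
$$

*at no more than $2I$ times the cost of Algorithm 1. The resulting chain is $\pi$-reversible.*

The height of an arbitrary move can be of the order of the size of the field. The moves that the chain actually proposes have much smaller heights. The following bounds apply to each kernel in any mixture or cycle of such updates.

**Theorem 7.** *Let the initial state have density at most $W$ with respect to $\pi$. At every iteration, the expected number of draws satisfies the following bounds.*

*(i) For any prior and any proposal, it is at most $C(1+D+\log W)^2$.*

*(ii) Suppose that $\eta$ determines the state and that the proposal changes only a fixed block of $d_0$ coordinates of $\eta$. Suppose that each corresponding statistic has range at most $K$. Suppose also that the conditional prior of the block, given the other coordinates, is supported on $[-\rho,\rho]^{d_0}$ and is at least $p_*$ times the uniform law on this cube. Then (i) holds with $D$ replaced by*

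$$
d_0\{1+\log(1+2\rho K)\}+\log(1/p_*).
$$

*(iii) For a symmetric random walk proposal within a model whose prior density is log-concave, it is at most $C(1+\log W)^2$.*

At stationarity $W=1$. With $d_0=1$, part (ii) covers births and deaths of single terms under spike-and-slab priors. The number of candidate models then matters only through $p_*$. The bound in (iii) does not depend on the dimension, the step size, the data or the presence of a phase transition.

We now compare with noisy methods. For $0<\varepsilon\le1$, call a simulation-based estimator $\hat r$ *$\varepsilon$-accurate at $\mu$* if

$$
\Pr\big(|\log(\hat r/r)|\le\varepsilon\big)\ge3/4
$$

for every density of states $\mu'$ with $\mu\le\mu'\le e^{4\varepsilon}\mu$. Here both $r$ and the draws refer to $\mu'$. The estimator may be adaptive, biased and designed with knowledge of $\mu$. Accuracy on a neighbourhood is required only to prevent it from returning a stored answer.

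**Theorem 8.** *Fix any GRF and any move. Suppose that an estimator is $\varepsilon$-accurate at $\mu$, draws only from $\{P_t:0\le t\le1\}$, and makes $N$ draws on average under $\mu$. If $\ell\ge16$, then $N\ge c_0\ell^2/\varepsilon^2$. Consequently, whatever the value of $\ell$, the expected number of draws of Algorithm 1 on this move is at most*

$$
C(\varepsilon^2N+\log^3\Delta).
$$

This covers both estimators of Bouranis et al. (2018), as well as bridge sampling, path sampling and adaptive annealing along the path. Once $\ell^2\ge\log^3\Delta$ and $\ell\ge16$, the exact decision is cheaper than an $\varepsilon$-accurate estimate by a factor at least of order $\varepsilon^{-2}$.

An estimator might gain by leaving the path. An exact rule can do the same, although the next result requires tuning. For a positive function $q$ of the statistics, let $P_q$ have density proportional to $q$ with respect to $P_0$.

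**Proposition 9.** *Suppose that an estimator is $\varepsilon$-accurate at $\mu$ and makes $N$ draws on average from an arbitrary finite family $\{P_q\}$. There is a rule, using only this family together with $P_0$ and $P_1$, that accepts with probability $r/(1+r)$ for every density of states and every choice of its positive tuning constants. For a suitable choice of these constants, depending on $\mu$, its cost under $\mu$ is at most $C(1+\varepsilon^2N)$.*

The rule races excursions of simulated tempering (Geyer and Thompson, 1995), and its cost is governed by an effective resistance. Micaletto (2026) gives related resistance bounds for the estimation of normalising constants.

Finally, the order in Theorem 7(i) is intrinsic to model comparison.

**Theorem 10.** *For each sufficiently large integer $J$, there are two comparisons of a pair of nested GRFs that differ only in $\mu$ and have the following properties.*

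*(i) The statistic has range less than $2^J$, the models have equal prior probabilities, and $D=J\log2+O(1)$.*

*(ii) An ideal chain, started with $W=O(1)$, comes within total variation distance $1/4$ of the posterior in $O(1)$ iterations.*

*(iii) Suppose that a simulation-based algorithm outputs a model indicator whose law is within $1/4$ of its posterior law in both comparisons. Then it makes at least $c_0D^2$ draws on average in each.*

Part (iii) counts all draws, made at any parameter values, so it also applies to algorithms that store and reuse them. Its proof is a two-point argument of the same type as that of Guo et al. (2026) for partition ratios.

## 6. Applications to exponential random graph models

Bouranis et al. (2018) compare nested network models built from edges, geometrically weighted shared partner and degree statistics, and bounded nodal covariates. The models have at most five parameters, equal prior probabilities, and Gaussian priors restricted to a bounded set, which we take to be a fixed cube.

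Consider the same comparisons on $n$ nodes. Every statistic has range $O(n^2)$, and the largest model contains all the terms. Theorem 7(ii) therefore applies with $d_0=d$ and with $p_*$ independent of $n$.

For every observed graph, the ideal chain can be simulated with $O(\log^2n)$ graph draws per iteration at stationarity. This holds for both their independence proposals and their random walk proposals. By Theorem 7(iii), the within-model random walk updates need $O(1)$ draws. In comparison, the error bound of Bouranis et al. for their importance sampling estimator becomes informative only when the number of draws is exponential in $n^2$.

**Remark.** In practice, graphs are drawn by an auxiliary Markov chain. Suppose that each draw, given the past, is within total variation distance $\delta$ of its intended law. Couple the draws with exact ones until the first disagreement. The law of the whole run then differs from that of the ideal chain by at most $\delta$ times the expected number of draws in the exact run. For $G$ iterations at stationarity, this is $O(\delta G\log^2n)$. No uniform ergodicity assumption is needed.

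## 7. Discussion

For Gibbs random fields, the ideal reversible jump chain can be run from likelihood draws alone. The worst-case cost of a jump is of the order of the squared log Occam factor, and accepting bias does not lower this order.

The results have three limits. First, they count draws and do not make drawing easier. A sampler must be available along the segment between the two parameters, which for non-nested models lies in the model containing the terms of both. Second, the lower bounds concern simulation-based algorithms, and analytic knowledge of a particular field may allow faster methods. Theorem 8 treats one move at a time, so it does not exclude savings from sharing draws across iterations, as in Boland et al. (2018). Third, the constants in the proofs are large and no numerical study is reported, so we make no claim about running times on small networks. By Lemma 1, the ladders and sample sizes can be adjusted freely in an implementation without affecting exactness, provided the procedure still terminates.

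## Appendix A. Proofs

### Proof of Lemma 1

The pairs $(U_j,V_j)$ are independent. Each is trinomial with $S$ trials and probabilities $\alpha_j/2$ and $\beta_j/2$. For $u\ge1$, its mass function satisfies

$$
p_j(u,v)\,\frac{u}{v+1}=\frac{\alpha_j}{\beta_j}\,p_j(u-1,v+1).
$$

Let $\mathbf p$ be the joint mass function, and let $\sigma$ replace $(u_j,v_j)$ by $(u_j-1,v_j+1)$ in every cell. Then $\sigma$ is a bijection from $\{R^+>0\}$ onto $\{R^->0\}$. On the first set we have $R^-\circ\sigma=1/R^+$, and (4) gives $\mathbf p\,R^+=r\,(\mathbf p\circ\sigma)$. Therefore

$$
E\frac{R^+}{1+R^+}=r\sum_{R^+>0}\frac{\mathbf p\circ\sigma}{1+R^+}=r\,E\frac{R^-}{1+R^-}.\qquad\square
$$

### Proof of Lemma 2

Write $R^+=A/A'$, where

$$
A=\prod_j\frac{U_j}{S\alpha_j/2},\qquad A'=\Gamma^{-1}\prod_j\frac{V_j+1}{S\alpha_j/2}.
$$

We have $EA=1$. Since $EU_j=S\alpha_j/2\ge L$ and $\operatorname{Var}U_j\le EU_j$, it follows that $EA^2\le(1+1/L)^L\le e$.

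The counts $U_j$ and $V_j$ have nonpositive covariance, so

$$
E[U_j(V_j+1)]\le\frac{S\alpha_j}{2}\Big(\frac{S\beta_j}{2}+1\Big)\le\frac{S\alpha_j}{2}\cdot\frac{S\max(\beta_j,1/16)}{2}\Big(1+\frac1L\Big).
$$

By independence across cells and (5), $E[AA']\le e$. The Cauchy–Schwarz inequality now gives

$$
\Pr(\text{accept})=E\frac{A}{A+A'}\ge\frac{(EA)^2}{E[A(A+A')]}\ge\frac1{2e}.
$$

The statement about rejection follows by symmetry. $\square$

### Proof of Lemma 3

The construction is symmetric under $t\mapsto1-t$, $X\mapsto-X$. We may therefore assume that $r\ge1$, so that $e^{H}=M(1)/\min_tM(t)$. With centre zero,

$$
\alpha(a,b)=E_be^{-(b-a)\max(X,0)},\qquad \beta(a,b)=E_ae^{-(b-a)\max(-X,0)}.
$$

By stochastic monotonicity, neither quantity decreases when $[a,b]$ is replaced by a subinterval.

*Step 1: the pilot.* Call a descending step *good* if its cell has $\alpha\ge1/4$ and, unless the cell ends at zero, also $\alpha\le3/4$. Define good ascending steps in the same way, with $\beta$ and the endpoint one.

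At a point $b$, the variable $Z/\max(X,0)$ has survival function $G(\delta)=E_be^{-\delta\max(X,0)}$, which is continuous on $[0,\infty)$. Moreover, $\alpha(b-\delta,b)=G(\delta)$. A step can fail to be good in two ways.

- If $\alpha<1/4$, at least half of the sample exceeds the point at which $G=1/4$.
- If $\hat\delta<b$ and $\alpha>3/4$, at least half of the sample lies in $\{\delta<\infty:G(\delta)>3/4\}$. This set has probability at most $1/4$.

By Hoeffding's inequality, each event has conditional probability at most $e^{-(8k+1)/8}$. Hence all steps of both sweeps are good with probability at least $1-4ke^{-k}$. Assume from now on that they are.

*Step 2: a product inequality.* We claim that any cells with disjoint interiors, each with $\alpha\ge1/4$, satisfy

$$
\prod\alpha\ \ge\ \frac{e^{-H}}{16}=\Big(\frac34\Big)^h,\qquad h=\frac{H+\log16}{\log(4/3)}. \tag{6}
$$

Write $M=M_++M_-$, where $M_+(t)=E_0[e^{tX};X>0]$ is nondecreasing and $M_-(t)=E_0[e^{tX};X\le0]$ is nonincreasing. Then

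$$
\alpha(a,b)=\frac{M_+(a)+M_-(b)}{M_+(b)+M_-(b)}.
$$

Choose $t^*\in[0,1]$ such that $M_+\le M_-$ on $[0,t^*)$ and $M_+\ge M_-$ on $(t^*,1]$. By continuity, each inequality extends to $t^*$ when its interval is nonempty.

A cell inside $[t^*,1]$ has $\alpha\ge M_+(a)/M_+(b)$. If there are such cells, their product is at least

$$
\frac{M_+(t^*)}{M_+(1)}\ge\frac{M(t^*)}{2M(1)}\ge\frac{e^{-H}}2 .
$$

A cell inside $[0,t^*]$ has $M_-(b)\ge M_-(t^*)$, and hence

$$
\alpha\ge\frac{M_+(a)+M_-(t^*)}{M_+(b)+M_-(t^*)}.
$$

If there are such cells, their product is at least $M_-(t^*)/M(t^*)\ge1/2$. At most one cell has $t^*$ in its interior, and it contributes at least $1/4$. This proves (6).

*Step 3: the ladder.* We have $k\ge7H+20\ge2h\ge h+1$. By (6), at most $h$ descending cells have $\alpha\le3/4$. The descending sweep therefore reaches zero and visits at most $h$ points of $(0,1)$. Every cell of the combined ladder lies in a descending cell, so all $\alpha_j\ge1/4$.

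If the ascending sweep reaches one, then also all $\beta_j\ge1/4$. The left side of (5) then equals $r\ge1$.

Otherwise the ascending sweep has $k$ cells, each with $\beta\le3/4$. At least $k-h$ of them are not split by a descending point, and so are cells of the ladder. By (6), the left side of (5) is at least $(3/4)^h(4/3)^{k-h}\ge1$.

In both cases Lemma 2 applies. The probability of a decision is at least $(1-4ke^{-k})/(2e)\ge1/6$. $\square$

### Proof of Lemma 4

The empirical distribution function of $S_0$ draws has uniform error greater than $1/16$ with probability at most $2e^{-S_0/128}$ (Massart, 1990). There are at most $2k\Lambda$ samples, so with probability at least $19/20$ all errors are at most $1/16$. Assume that this is so.

By (3), a passed probe gives a centre for which $\alpha,\beta\ge1/16$. A failed probe implies $\omega<3/16$.

At adjacent grid points, the density ratio lies in $[e^{-1/2},e^{1/2}]$. Taking $c$ to be a median under one of the two laws gives $\omega\ge e^{-1/2}/2>3/16$. Such a probe passes, so every step can be completed.

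If $t_j<1$, then $[t_{j-1},t_j+1/\Delta]$ has failed. The union of cell $j$ and the next cell contains this interval, and so has overlap less than $1/4$. If $2\ell+2$ cells were constructed, grouping them in consecutive pairs would contradict the definition of $\ell$. The ladder therefore reaches one with at most $2\ell+1$ cells.

All its cells have $\alpha_j,\beta_j\ge1/16$. By (4), one of the two statements of Lemma 2 applies, according to whether $r\ge1$ or $r\le1$. The probability of a decision is at least $19/(40e)\ge1/6$. $\square$

### Proof of Theorem 5

Let $N^*=\min\{N_1(\lceil7H+20\rceil),\,N_2(2\ell+2)\}$. Stage $i$ uses at most $2\cdot1.1^i$ draws. Once $1.1^i\ge N^*$, Lemmas 3 and 4 show that each stage decides with conditional probability at least $1/6$. The algorithm therefore stops almost surely, and its expected cost is at most

$$
2\sum_{i:\,1.1^i<N^*}1.1^i+2.2\,N^*\sum_{j\ge0}\Big(1.1\cdot\frac56\Big)^j\le50N^*.
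$$

Clearly $N_1(k)\le C(1+k)^2$. Also $k\Lambda\log(80k\Lambda)\le C(k\Lambda)^{6/5}\le C(k^2+\Lambda^3)$ by Young's inequality, so $N_2(k)\le C(k^2+\log^3\Delta)$. This gives the cost bound.

Conditionally on the past and on its ladder, each round accepts with $r$ times the probability that it rejects, by Lemma 1. Summing over rounds gives the same relation for the final decision. Since the two final probabilities add to one, the acceptance probability is $r/(1+r)$. $\square$

### Proof of Corollary 6

Start a walk on $\{0,\dots,I+1\}$ at $I$. Repeat the decision for the same move independently, stepping up on acceptance and down on rejection. Accept the move if $I+1$ is reached before zero.

The gambler's ruin formula gives the stated probability, say $a(r)$. It satisfies $a(r)=r\,a(1/r)$, which gives reversibility. It is at least $I/(I+1)$ for $r\ge1$, and these two facts give the inequality. The expected number of steps is

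$$
(1+r)\,\frac{\sum_{i=0}^{I-1}(I-i)r^i}{\sum_{i=0}^Ir^i}\le2I,
$$

and Wald's identity bounds the cost. $\square$

### Proof of Theorem 7

Each update preserves $\pi$, so the current state always has density at most $W$ with respect to $\pi$. Suppose that, for some $D'\ge0$, at stationarity

$$
\Pr(H>2D'+2u)\le2e^{-u}\qquad\text{for all }u>0. \tag{7}
$$

At any iteration this probability is then at most $2We^{-u}$, so $E(1+H)^2\le C(1+D'+\log W)^2$. By Theorem 5, it suffices to prove (7) with the appropriate $D'$. We set $H=0$ when $\kappa=0$.

(i) By (2),

$$
H\le\max_t\log\frac{M(0)}{M(t)}\le\log\frac{\hat f}{f(y\mid\eta)}+\max(\log\kappa,0).
$$

At stationarity, the harmonic mean identity gives $E[\hat f/f(y\mid\eta)]=\hat f/\pi(y)=e^D$. Since $\pi\le e^Dp$, we also have

$$
E\kappa\le e^D\iint\kappa\,p(dx)\,Q(x,dx')\le e^D .
$$

By Markov's inequality, each of the two terms bounding $H$ exceeds $D+u$ with probability at most $e^{-u}$. This is (7) with $D'=D$.

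(ii) Condition on the coordinates outside the block, and apply the argument of (i) to the conditional prior and posterior. It remains to bound the conditional log Occam factor.

Each partial derivative of $\log f(y\mid\eta)$ within the block is an observed statistic minus its expectation, and so is at most $K$ in absolute value. Shrink the cube by the factor $(1+2\rho K)^{-1}$ towards a point where the likelihood is largest on the cube. On the smaller cube, the log likelihood is within $d_0$ of that maximum. The smaller cube has conditional prior mass at least $p_*(1+2\rho K)^{-d_0}$. This gives the stated bound.

(iii) Here $\kappa=p_m(\theta')/p_m(\theta)$, where $p_m$ is the prior density in the model. With $\theta_t=(1-t)\theta+t\theta'$, log-concavity gives $\kappa^t\le p_m(\theta_t)/p_m(\theta)$. By (2), $M(0)/M(t)$ is at most the ratio of the posterior densities at $\theta_t$ and $\theta$.

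Condition on the increment $\theta'-\theta$ and on the line through $\theta$ in that direction. The position of $\theta$ on this line has a log-concave density $g$, with supremum $g^*$, and $H\le\log\{g^*/g(\theta)\}$.

We use a tail bound from Lovász and Vempala (2007), whose short proof we include. The length $\lambda(v)$ of $\{g\ge g^*e^{-v}\}$ is concave and nondecreasing in $v>0$. Therefore

$$
\Pr\{g(\theta)<g^*e^{-u}\}=g^*\int_u^\infty e^{-v}\lambda'(v)\,dv\le e^{-u}g^*\int_0^\infty e^{-v}\lambda'(v)\,dv\le e^{-u}.
$$

This gives (7) with $D'=0$. $\square$

### Two standard inequalities

The remaining proofs use the following facts.

**(F1)** Run a simulation-based algorithm under two densities of states. If the probabilities of some output event differ by at least $\gamma$, then the sum of the Kullback–Leibler divergences of its individual draws has expectation at least $2\gamma^2$ under the first. This follows from the chain rule, data processing and Pinsker's inequality; see Kaufmann et al. (2016, Lemma 1).

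**(F2)** Let $P^v$ have density proportional to $e^{vg}$ with respect to $P$. Taylor's theorem for the log moment generating function gives

$$
\mathrm{KL}(P\,\|\,P^u)\le\frac{u^2}{2}\sup_{v\text{ between }0\text{ and }u}\operatorname{Var}_{P^v}(g).
$$

Also, if $\mu$ is replaced by $e^{ug}\mu$, then the new acceptance ratio $r'$ satisfies

$$
\log\frac r{r'}=\log\frac{E_1e^{ug}}{E_0e^{ug}}=\int_0^u\big(E_{P_1^v}g-E_{P_0^v}g\big)\,dv. \tag{8}
$$

### Proof of Theorem 8

Let $\ell\ge16$, and let $[a_j,b_j]$, $j=1,\dots,\ell$, be intervals as in the definition of $\ell$, in increasing order. Let $c_j$ be the largest value of $X$ for which $P_{a_j}(X\ge c_j)\ge1/4$. Since $\omega(a_j,b_j)<1/4$,

$$
P_{a_j}(X>c_j)<1/4,\qquad P_{b_j}(X\le c_j)<1/4 .
$$

For $j<\ell$ we have $b_j\le a_{j+1}$, so also $P_{b_j}(X>c_{j+1})<1/4$. In particular, $c_j<c_{j+1}$.

Let $g$ be the number of indices $j$ with $X>c_j$. Put $\tau_0=0$, $\tau_\ell=1$, and $\tau_j=b_j$ otherwise. For $0\le j\le\ell$, the inequalities above give

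$$
P_{\tau_j}(g=j)>1/2,\qquad P_{\tau_j}(g=j-1)<1/4,\qquad P_{\tau_j}(g=j+1)<1/4 .
$$

The ratio $P_t(g=j+1)/P_t(g=j)$ is nondecreasing in $t$, because $X$ is larger on the first event than on the second. It is therefore at most $1/2$ for $t\le\tau_j$ and at least $2$ for $t\ge\tau_{j+1}$.

For $t\in[\tau_j,\tau_{j+1}]$, it follows that the mass function of $g$ falls by a factor of at least two at each step away from $\{j,j+1\}$. After tilting by $e^{vg}$ with $0\le v\le1/4$, the corresponding ratios are at most $e^{1/4}/2<2/3$. Hence $\operatorname{Var}_{P_t^v}(g)\le C$ for all $t\in[0,1]$.

At $t=0$ this geometric decay starts from $g=0$, and at $t=1$ it starts from $g=\ell$. Comparison with a geometric law of ratio $2/3$ gives

$$
E_{P_0^v}g\le2,\qquad E_{P_1^v}g\ge\ell-2 .
$$

Take $u=4\varepsilon/\ell\le1/4$ and $\mu'=e^{ug}\mu$, so that $\mu\le\mu'\le e^{4\varepsilon}\mu$. By (8), $\log(r/r')\ge u(\ell-4)\ge3\varepsilon$. The event $|\log(\hat r/r)|\le\varepsilon$ thus has probability at least $3/4$ under $\mu$ and at most $1/4$ under $\mu'$.

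By (F1) and (F2), $1/2\le CNu^2$, which gives $N\ge c_0\ell^2/\varepsilon^2$. In all cases, then, $\ell^2\le C(1+\varepsilon^2N)$, and Theorem 5 completes the proof. $\square$

### Proof of Proposition 9

Let $n_q$ be the expected number of draws from $P_q$ under $\mu$, and discard members of the family with $n_q=0$. Give each remaining member a label. Add two *terminal* labels, $0$ and $1$, with $q_0=1$ and $q_1=e^X$.

Fix positive constants $\gamma_i$. From label $i$, draw $w\sim P_{q_i}$ and move to label $j$ with probability proportional to $\gamma_jq_j(w)$. This is the random walk on the bipartite network of labels and configurations with conductances $\lambda_iP_{q_i}(w)$, where $\lambda_i=\gamma_iE_0q_i$. Let $\mathcal C$ be the effective conductance between the terminals. A walk from terminal $i$ reaches the other terminal before returning with probability $\mathcal C/\lambda_i$ (Lyons and Peres, 2016, Chapter 2).

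Start at terminal $i$ with probability $\gamma_i/(\gamma_0+\gamma_1)$, and run until the next visit to a terminal. Accept on a passage from $1$ to $0$, reject on a passage from $0$ to $1$, and otherwise start afresh. An excursion accepts and rejects with respective probabilities

$$
\frac{\mathcal C}{(\gamma_0+\gamma_1)M(1)}\qquad\text{and}\qquad\frac{\mathcal C}{(\gamma_0+\gamma_1)M(0)}.
$$

These are positive and their ratio is $r$, which proves exactness.

By Kac's formula, an excursion from terminal $i$ makes at most $\sum_j\lambda_j/\lambda_i$ draws on average. By Wald's identity, the total expected cost is at most $\sum_j\lambda_j/\mathcal C$.

Choose the constants so that, under $\mu$, $\lambda_0=\lambda_1=1$ and $\lambda_q=\varepsilon^2n_q$. Then $\sum_j\lambda_j=2+\varepsilon^2N$, and it remains to bound $\mathcal C$ from below. Let $g(w)\in[0,1]$ be the probability that the walk from $w$ reaches terminal $1$ before terminal $0$. The effective conductance is the energy of this voltage:

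$$
\mathcal C=E_0g^2+E_1(1-g)^2+\varepsilon^2\sum_qn_q\operatorname{Var}_{P_q}(g).
$$

Suppose that $\mathcal C<e^{-6}/36$, and put $\mu'=e^{3\varepsilon g}\mu$. Tilting by $e^{vg}$ with $0\le v\le3\varepsilon$ multiplies probabilities by at most $e^3$. By (8),

$$
\log(r/r')\ge3\varepsilon\big(1-2e^3\sqrt{\mathcal C}\big)>2\varepsilon .
$$

Accuracy and (F1) then require an expected total divergence of at least $1/2$. By (F2), this total is at most $\tfrac92e^3\mathcal C<1/2$, a contradiction. Hence $\mathcal C\ge e^{-6}/36$. $\square$

### Proof of Theorem 10

Let $\mathcal Y=\{0,\dots,J\}$ and $s(j)=2^j$, and let the observation be $y=0$. For a constant $b>0$ chosen below, take

$$
\mu^\pm(j)=2^je^{\pm bj/J}.
$$

Model $\mathcal M_1$ fixes $\theta=0$. Under $\mathcal M_2$, the parameter $\theta$ is uniform on $[-1,2^J-1]$. Each model has prior probability $1/2$.

(i) As $J\to\infty$, we have $2^Jf^\pm(0\mid0)\to e^{\mp b}/2$. For $\theta>0$,

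$$
f^\pm(0\mid\theta)\le e^b2^{-J}e^{-\theta(2^J-1)},
$$

so the integral of the likelihood over $\theta>0$ tends to zero. By bounded convergence,

$$
\int_{-1}^0f^\pm(0\mid\theta)\,d\theta\ \to\ A=\int_{-1}^0\frac{e^\theta}{\sum_{j\ge0}2^je^{\theta2^j}}\,d\theta>0 .
$$

Both evidences are therefore of order $2^{-J}$, and the Bayes factor of $\mathcal M_2$ against $\mathcal M_1$ tends to $2Ae^{\pm b}$. Fix $b$ so that $2Ae^b>9$ and $2Ae^{-b}<1/9$. For large $J$, the posterior probability of $\mathcal M_2$ exceeds $0.9$ under $\mu^+$ and is below $0.1$ under $\mu^-$. Since $A/2\le\hat f\le1$ for large $J$, we get $D=J\log2+O(1)$.

(ii) From $\mathcal M_1$, propose $\theta$ uniformly on $[-1,0]$. From $\mathcal M_2$, propose a return to $\mathcal M_1$. The ratio for a birth is

$$
r=2^{-J}\,\frac{f^\pm(0\mid\theta)}{f^\pm(0\mid0)}\le2e^b .
$$

Start at $\mathcal M_1$, whose posterior mass is bounded below, so that $W=O(1)$. The chain stays in the set consisting of $\mathcal M_1$ and the states of $\mathcal M_2$ with $\theta\in[-1,0]$. This set has posterior mass $1-o(1)$, and the posterior conditioned on it is invariant. From every state in the set, the chain is at $\mathcal M_1$ after one step with probability at least $1/(1+2e^b)$. Doeblin's inequality gives the claim.

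(iii) For any real $\theta$ and any $|v|\le b/J\le1/20$, consider the law on $\mathcal Y$ proportional to $2^je^{vj+\theta2^j}$. The ratio of its successive masses is $2e^{v+\theta2^j}$.

If $\theta\ge0$, this ratio is always at least $3/2$. If $\theta<0$, it is at least $3/2$ while $|\theta|2^j\le1/8$, and at most $1/2$ once $|\theta|2^j\ge2$. At most four indices lie between these two ranges. In either case the law decays geometrically outside a window of bounded length, so the variance of $j$ is bounded by a universal constant.

By (F2) with $g(j)=j$, a draw at any $\theta$ has divergence at most $Cb^2/J^2$ between $\mu^+$ and $\mu^-$, in either direction. The algorithm outputs $\mathcal M_2$ with probability at least $0.65$ under $\mu^+$ and at most $0.35$ under $\mu^-$. By (F1), its expected number of draws is at least $c_0J^2$ under each, and part (i) completes the proof. $\square$
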